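# Preemptive Scheduling of Splitting Intervals

Claude

*Autonomous unpublished manuscript*

## Abstract

A $t$-split interval asks for a server during at most $t$ segments of the real line. Such intervals arrive online with all their endpoints known, and we wish to serve as many as possible on one server. For ordinary intervals ($t=1$), the right to discard an accepted interval lowers the randomized competitive ratio from logarithmic to constant. We ask what this right is worth when intervals split.

Let $R$ be the ratio of the longest segment to the shortest. We determine the optimal randomized preemptive ratio, against an oblivious adversary, up to absolute constant factors.

- For $t=2$, with intervals arriving in order of start time, it is $\Theta(\log R/\log\log R)$. Thus preemption saves a factor of order $\log\log R$.
- For $t=2$ in arbitrary order, and for $t\ge3$ in either order, it is $\Theta(t\log 2R)$. Here preemption saves at most a constant factor.

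The preemptive algorithms need not know $R$. When lengths are unrestricted and there are $n$ intervals, the optimal ratio is $\Theta(\sqrt n)$ for every fixed $t\ge2$.

# Chapter 1: Introduction

## 1.1 Problem Statement

A *segment* is a nonempty set $[a,b)$. A *$t$-split interval* $I$, or simply an *interval*, is a union of at most $t$ disjoint segments $I^1,I^2,\dots$, numbered from left to right. We write $I^1=[s(I),f(I))$. Intervals are presented one at a time, each with all its segments. The input is *sorted* if the start times $s(I)$ are nondecreasing.

A *preemptive* algorithm always holds a set of pairwise disjoint intervals. It may accept an interval only on arrival, and may discard a held interval at any time. Rejected and discarded intervals are lost. The *gain* is the number of intervals held at the end.

> How much does preemption improve the competitive ratio for splitting intervals, and does the answer depend on whether the input is sorted?

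## 1.2 Motivation

Shapira [15] gives two applications of splitting intervals. In a multimedia system, a client watches a program with a break in the middle, and requests come in sorted. In linear resource allocation, a request consists of separate blocks of a disk or a network, and requests come in any order. The thesis points out this difference, but its bounds do not separate the two settings.

Its online algorithms never withdraw from a client. Instead, some of them take an interval only "virtually", in case shorter ones follow. Preemption is the obvious substitute for this precaution. We show that it helps in the first application and, beyond a constant factor, does not help in the second. We know of no earlier study of this question.

## 1.3 Related Work

**Splitting intervals.** The offline problem has a $2t$-approximation [7]. For non-preemptive online scheduling with $t=2$, Shapira [15] obtained the deterministic ratio $\Theta(R)$ and the randomized ratio $O(\log^2R)$, or $O(\log^{2+\epsilon}R)$ when $R$ is unknown. The non-preemptive lower bound $\Omega(\log R)$ holds already for ordinary intervals [4, 15]. Bachmann, Halldórsson and Shachnai [6] studied non-preemptive selection for general $t$. They showed that, with unrestricted lengths, the ratio is $\Omega(n)$ even for $t=1$.

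**Preemption for ordinary intervals.** On sorted inputs, Faigle and Nawijn [12] attain the optimum by preferring intervals that end earlier. In arbitrary order, Garay et al. [13] gave a deterministic logarithmic ratio. Adler and Azar [1] gave the randomized ratio 16, which Emek, Halldórsson and Rosén [11] lowered to 6. Both of these algorithms maintain a set that can be colored online with few colors, and serve a random color. We use this device throughout.

**Streaming and packing.** Bhore, Klute and Oostveen [8] proved a streaming lower bound for 2-split intervals using nested stacks of intervals. Theorem 3.2 uses their geometry. Chan et al. [10] proved an $\Omega(t/\log t)$ bound for preemptive packing of $t$-element sets, which applies to our unsorted problem with $R=1$. Hiding an induced matching in a hypercube-like graph is a standard tool in lower bounds for matching [2, 14], and we use it in Theorem 4.2.

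**Call admission.** The exponential prices of Section 4.2 come from Awerbuch, Azar and Plotkin [3]. The evenly spaced marks of Section 3.3 resemble the roadblocks of Awerbuch et al. [5].

## 1.4 Main Results

The optimal randomized preemptive ratios are as follows. The column $t=1$ was known.

| | $t=1$ | $t=2$ | $t\ge3$ |
|---|---|---|---|
| sorted | $1$ [12] | $\Theta(\log R/\log\log R)$ | $\Theta(t\log 2R)$ |
| arbitrary order | $\Theta(1)$ [1] | $\Theta(\log 2R)$ | $\Theta(t\log 2R)$ |

The two principal results are these.

- For sorted 2-split intervals, we give a preemptive algorithm with ratio $(24+o(1))\log R/\log\log R$, which is below the non-preemptive lower bound (Theorem 3.3). No preemptive algorithm has ratio below $(1-o(1))\log R/\log\log R$ (Theorem 3.2).
- In every other case with $t\ge2$, we prove that preemptive algorithms have ratio $\Omega(t\log2R)$ (Theorem 4.2). An algorithm that knows $R$ and never preempts matches this bound (Theorem 4.3).

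We also show the following.

- Deterministic preemptive algorithms have ratio $\Theta(R)$ for fixed $t\ge2$ (Theorem 3.1).
- With unrestricted lengths, the randomized preemptive ratio is $\Theta(\sqrt n)$ for fixed $t\ge2$ (Theorem 5.1).
- With preemption, the randomized upper bounds hold up to a constant factor without knowledge of $R$ or $n$ (Theorem 5.2).

## 1.5 Organization of this Work

Chapter 2 sets up the tools. Chapter 3 treats sorted 2-split intervals, and Chapter 4 the remaining cases. Chapter 5 contains the extensions, and Chapter 6 lists open problems.

# Chapter 2: Preliminaries

## 2.1 Performance Measures

Logarithms are binary unless a base is shown, and $o(1)$ refers to $R\to\infty$. Until Section 5.2, algorithms are given the bound $R$ or $n$.

**Definition 2.1** An algorithm $\mathcal A$ is *$c$-competitive* on a class of inputs if there is a constant $\alpha$ such that $E[\mathcal A(\sigma)]\ge OPT(\sigma)/c-\alpha$ for every input $\sigma$ in the class.

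All our upper bounds have $\alpha=0$. For bounds in terms of $n$ we require $\alpha=0$.

For randomized lower bounds we use Yao's principle [16]. We give a distribution on finitely many inputs, all with $OPT\ge N$, on which every deterministic algorithm has expected gain at most $g$. Then no randomized algorithm has ratio below $N/g$. For bounds in terms of $t$ and $R$, presenting independent copies on successive stretches of the line removes the effect of $\alpha$.

## 2.2 Crossings and Pools

A segment $[a,b)$ *crosses* a point $p$ if $a<p<b$. An interval crosses $p$ if one of its segments does. The following facts are immediate.

**Observation 2.1** *Two disjoint intervals cannot cross the same point. If a segment $S$ meets a segment $T$ and crosses neither endpoint of $T$, then $S\subseteq T$.*

**Definition 2.2** A *pool* is a set of intervals maintained by a deterministic online rule. An interval can enter only on arrival, and cannot return after leaving. In each step, departures precede the entry. The pool has *width* $d$ if each entering interval intersects fewer than $d$ other members.

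**Lemma 2.2** *Suppose that pools $P_1,\dots,P_k$ have widths $d_1,\dots,d_k$, and that $OPT\le\sum_i c_i|P_i|$ at the end of every input, where $c_i>0$. Then there is a randomized preemptive algorithm with ratio $C=\sum_i c_id_i$. If no interval ever leaves a pool, the algorithm never preempts.*

**Proof:** Color $P_i$ first-fit with $d_i$ colors. Each color class is the set held by a legal preemptive algorithm. At the outset, choose $i$ with probability $c_id_i/C$, and choose a uniformly random color of $P_i$ to follow. The expected gain is $\sum_i c_i|P_i|/C$. ∎

# Chapter 3: Sorted 2-Split Intervals

## 3.1 Deterministic Algorithms

A segment meets at most $\lceil R\rceil+1$ disjoint segments of the input. Hence accepting every interval that fits is $O(R)$-competitive for fixed $t$. Preemption alone does not improve on this order.

**Theorem 3.1** *Every deterministic preemptive algorithm has ratio at least $\lfloor R\rfloor$ on sorted 2-split intervals.*

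**Proof:** Let $r=\lfloor R\rfloor$. First segments have length 1 and second segments have length $r$. Each new second segment lies to the right of everything presented so far.

If the algorithm holds nothing, the next first segment also lies to the right of all earlier intervals. If it holds $J$, the next first segment is the leftmost unused one of the $r$ unit pieces of $J^2$. The input is sorted, and the algorithm never holds two intervals.

Stop when all the pieces of some second segment have been used, or when $2r$ intervals have appeared. In the first case, the $r$ intervals using those pieces are disjoint. In the second case, the intersection graph is a forest on $2r$ vertices, because each interval meets at most one earlier interval. In both cases $OPT\ge r$. The game can be repeated further to the right. ∎

## 3.2 A Lower Bound for Randomized Algorithms

**Theorem 3.2** *Let $K\ge1$ and $Y\ge2$ be integers. There is a distribution on sorted inputs of $KY$ 2-split intervals, with segment lengths in $[1,(Y+1)^K]$, such that $OPT\ge K$ and every preemptive algorithm has expected gain at most $1+K/Y$. Consequently, every randomized preemptive algorithm for sorted 2-split intervals has ratio at least $(1-o(1))\log R/\log\log R$.*

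**Proof:** Put $u_i=(Y+1)^{K-i}$. Round $i$, for $1\le i\le K$, takes place in two windows
$$P_i=[p_i,p_i+u_{i-1}),\qquad Q_i=[q_i,q_i+u_{i-1}),$$
where $p_1=0$ and $q_1=u_0$. It presents the intervals
$$I_{i,j}=[p_i,\,p_i+ju_i)\ \cup\ [q_i+ju_i,\,q_i+u_{i-1}),\qquad 1\le j\le Y.$$
We then draw $x_i$ uniformly from $\{1,\dots,Y\}$ and set
$$p_{i+1}=p_i+x_iu_i,\qquad q_{i+1}=q_i+(x_i-1)u_i.$$
The input is sorted, $P_{i+1}\subseteq P_i$, and $Q_{i+1}\subseteq Q_i$.

Call $I_{i,x_i}$ *good*, and the other intervals of the round *bad*. The good interval misses both $P_{i+1}$ and $Q_{i+1}$, so the $K$ good intervals are disjoint.

A bad interval $I_{i,j}$ contains $P_{i+1}$ if $j>x_i$, and contains $Q_{i+1}$ if $j<x_i$. It therefore meets all intervals of later rounds. Intervals of one round share a start point, so any two bad intervals intersect.

At the end of round $i$ the algorithm holds at most one interval of that round, and this interval is good with probability $1/Y$. Its final set has at most one bad interval. Thus its expected gain is at most $1+K/Y$.

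For the last claim take $Y=\lceil\log R\rceil$ and $K=\lfloor\log_{Y+1}R\rfloor$, and note that $K/Y\to0$. ∎

## 3.3 The Select-from-Frames Algorithm

Fix an integer $Y\ge2$, and put
$$h=\lfloor\log_YR\rfloor+1,\qquad \Delta=\binom Y2 .$$

We maintain three pools. Pool $U$ takes the intervals that have only one segment. Pool $A$ lets second segments nest only if their lengths drop by a factor of $Y$, so its width is $O(h)$. Used alone, it could be smaller than the optimum by a factor of order $Y$. Pool $B$ makes up this loss, and its width is $O(Y^2)$ regardless of $R$. By Lemma 2.2 these costs add.

An interval $J$ that enters a pool is at first *pending*. If it is still in the pool when the current start time reaches $f(J)$, it is *committed*.

When $J$ is committed in $A$, the segment $J^2$ becomes a *frame*. Each frame is cut into $Y$ equal *cells*, and the endpoints of the cells are *marks*. An arriving interval $I$ with two segments is classified once, using the frames that exist at that time:

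- $I$ is *blocked* if $I^1$ or $I^2$ crosses an endpoint of a frame.
- $I$ is *narrow* if it is not blocked and $I^2$ crosses no mark.
- $I$ is *wide* otherwise.

If $I$ is wide, then by Observation 2.1 there is a frame $G$ that contains $I^2$, such that $I^2$ meets at least two cells of $G$. This frame is unique, by Lemma 3.4 below. If $I^2$ meets exactly the cells $i,\dots,j$ of $G$, we call $(G,i,j)$ the *slot* of $I$. Since $i<j$, every frame has $\Delta$ slots.

A slot $(G,i,j)$ is *used* once an interval with that slot has been committed in $B$. It is *spoiled* once one of the cells $i,\dots,j$ of $G$ contains a frame.

> **Select-from-Frames (SF):**
>
> When an interval $I$ arrives:
>
> 1. Commit every pending interval $J$ with $f(J)\le s(I)$.
> 2. Remove from $B$ every committed interval whose slot is spoiled.
> 3. If $I$ has one segment, offer it to $U$. If $I$ is narrow, offer it to $A$. If $I$ is wide and its slot is not used, offer it to $B$. Otherwise reject $I$.
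>
> *Offer to $U$ or $A$:* Among $I$ and the pending interval of that pool, if there is one, keep one with the smallest $f$ and drop the other.
>
> *Offer to $B$:* Consider $I$ together with the pending intervals of $B$.
>
> - (a) If two of them have the same slot, drop the one with the larger $f$.
> - (b) Otherwise, if there are $\Delta+1$ of them, drop one with the largest $f$.
>
> The others are kept as pending intervals. Ties are broken by any fixed rule.

The intervals actually served are chosen from these pools by Lemma 2.2.

**Theorem 3.3** *On sorted 2-split intervals, SF has competitive ratio at most*
$$12\log_YR+3\binom Y2+19 .$$
*For a suitable $Y$ this is $(24+o(1))\log R/\log\log R$.*

The proof rests on three lemmas.

**Lemma 3.4** *If two frames meet, the newer one lies in a single cell of the older one. Every point lies in at most $h$ frames.*

**Proof:** Let $J^2$ be a frame. From its entry until its commitment, $J$ was the only pending interval of $A$, so no frame was created in that period. Since $J$ was narrow, $J^2$ crosses no mark of an older frame. By Observation 2.1, it lies inside any older cell that it meets.

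The frames containing a point therefore form a chain, in which lengths drop by a factor of at least $Y$ at each step. If there are $k$ of them, then $Y^{k-1}\le R$. ∎

**Lemma 3.5** *The pools $U$, $A$ and $B$ have widths $1$, $2h+1$ and $3\Delta$.*

**Proof:** Let $I$ enter a pool. The first segment of every committed interval ends by $s(I)$, so it misses $I$. In $U$ and in $A$, no other pending interval remains. This settles $U$.

If $I$ enters $A$ or $B$, it is not blocked. So a segment $S$ of $I$ lies inside every frame that it meets. By Lemma 3.4, $I$ meets at most $2h$ frames. This settles $A$.

Now let $I$ enter $B$. There are at most $\Delta-1$ other pending intervals. Let $J$ be a committed member of $B$, with slot $(G,i,j)$, such that $J^2$ meets a segment $S$ of $I$. Then $S\subseteq G$.

We claim that $G$ is the smallest frame containing $S$. A smaller one would lie in a cell $C$ of $G$. As $C$ contains $S$, it meets $J^2$, so it is one of the cells $i,\dots,j$. The slot of $J$ would then be spoiled, and Step 2 would have removed $J$.

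Thus $S$ determines $G$. By Step 3 and rule (a), at most one interval is ever committed in each slot. So $S$ meets at most $\Delta$ committed members of $B$, and $I$ meets at most $3\Delta-1$ members in all. ∎

For the analysis, run Steps 1 and 2 once more after the last arrival, with start time $\infty$. This commits all pending intervals and can only shrink the pools.

**Lemma 3.6** *At the end, $OPT\le|U|+6|A|+|B|$.*

**Proof:** The number of frames is $|A|$, and $|B|$ is the number of slots that are used and not spoiled. Let $O$ be an optimal solution. The ranges $W_I=(s(I),f(I)]$, for $I\in O$, are pairwise disjoint. Each member of $O$ belongs to at least one of the following groups.

1. *Intervals offered to $U$ or $A$.* Just after $I$ is offered, the pending interval of that pool has its $f$-value in $W_I$. Any replacement has a start time of at least $s(I)$ and no larger an $f$-value, so its $f$-value is also in $W_I$. Hence some interval committed in that pool has its $f$-value in $W_I$. The group has at most $|U|+|A|$ members.

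2. *Blocked intervals.* Each crosses an endpoint of a frame. By Observation 2.1 there are at most $2|A|$ of them.

3. *Wide intervals whose slot is never used.* Such an interval $I$ was offered to $B$. From that offer onward, consider the offered or pending intervals that have the slot of $I$ and an $f$-value of at most $f(I)$. None of them is ever committed, so all are dropped. When rule (a) drops one, another survives. Hence the last one is dropped by rule (b).

   At that moment $\Delta$ pending intervals remain. Their $f$-values are at most $f(I)$ and exceed the current start time, so they lie in $W_I$. If one of these intervals is later dropped, by either rule, then the newcomer is kept and has no larger an $f$-value. That value is again in $W_I$, and the same argument applies to the newcomer.

   So at least $\Delta$ intervals with $f$-values in $W_I$ are eventually committed in $B$. Over the whole run at most $\Delta|A|$ intervals are committed in $B$, one per slot. The group therefore has at most $|A|$ members.

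4. *Wide intervals whose slot is spoiled at the end.* Call a cell $C$ of a frame $G$ *occupied* if it contains a frame. Let $F$ be a maximal frame inside $C$. By Lemma 3.4, $G$ is the smallest frame that properly contains $F$. So $F$ determines $G$ and $C$, and there are at most $|A|$ occupied cells.

   For $I$ in this group, $I^2$ meets an occupied cell and is not contained in it. Hence it crosses an endpoint of that cell. The group has at most $2|A|$ members.

5. *Wide intervals whose slot is used and not spoiled at the end.* Two intervals with slot $(G,i,j)$ both cross the mark between cells $i$ and $i+1$ of $G$. So the members of $O$ have distinct slots, and the group has at most $|B|$ members.

Adding the five bounds proves the lemma. ∎

**Proof of Theorem 3.3:** Lemmas 2.2, 3.5 and 3.6 give the ratio $1+6(2h+1)+3\Delta$, which is at most the stated bound. For large $R$ take $Y=\lceil\sqrt{\log R}/\log\log R\rceil$. Then $\log Y=(\frac12-o(1))\log\log R$ and $\Delta=o(\log R/\log\log R)$. ∎

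The algorithm Double Select of [15] is analyzed by giving the scheduler two servers and the optimum only one. We can determine how many servers such a comparison needs for general lengths. Each accepted interval is assigned to one server on arrival.

**Corollary 3.7** *On sorted 2-split intervals, $\Theta(\log R/\log\log R)$ servers are necessary and sufficient for a deterministic preemptive algorithm to be $O(1)$-competitive against the one-server optimum.*

**Proof:** Give each color of each pool its own server. By Lemma 3.6 the gain is at least $OPT/6$. Conversely, following a random server of a $c$-competitive algorithm with $m$ servers is $cm$-competitive, and Theorem 3.2 applies. ∎

# Chapter 4: Arbitrary Order, or More Than One Break

## 4.1 The Lower Bound

In Theorem 3.2, hiding the good interval among $Y$ candidates costs a factor of about $Y$ in length per round. We now hide it among arbitrarily many candidates at the cost of a factor of 2. We run many games with two choices in parallel, and let each interval make a move in two of them.

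The next lemma describes one game. For a nonempty binary word $w$, let $\bar w$ be $w$ with its last bit flipped. Let $L$ be the largest integer with $L2^{L-1}\le R$. Since $\ell2^{\ell-1}\le4^{\ell-1}$ for all integers $\ell\ge1$, we have
$$L\ge\lfloor\tfrac12\log R\rfloor+1\ge\tfrac13\log2R .$$

**Lemma 4.1** *For every integer $q\ge1$ there are $q$-split intervals $H(w)$, indexed by the binary words with $1\le|w|\le qL$ and having segment lengths in $[1,R]$, such that whenever $|w|<|w'|$:*

*(i) if $w$ is a prefix of $w'$, then $H(w)$ and $H(w')$ are disjoint;*

*(ii) if $\bar w$ is a prefix of $w'$, then $H(w)$ and $H(w')$ intersect.*

**Proof:** Take disjoint segments $T_{e,g}$ of length $L2^L$, for $1\le e\le g\le q$, and call them *tracks*. For a word $v$ with $|v|\le L$, let $T[v]$ be the part of a track $T$ reached by repeatedly taking the left or right half, as the bits of $v$ direct.

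Write $w=w_1\cdots w_{g-1}v$, where each block $w_e$ has length $L$ and $1\le|v|\le L$. The interval $H(w)$ consists of

- the segment $T_{g,e}[\bar v]$, for each $e\ge g$, and
- the $|v|$-th of the $L$ unit pieces of $T_{e,g}[w_e]$, for each $e<g$.

These are $q$ segments, with lengths between $1$ and $L2^{L-1}$.

Decompose $w'$ in the same way, with index $g'\ge g$ and last block $v'$. On $T=T_{g,g'}$, the interval $H(w)$ occupies $T[\bar v]$. The interval $H(w')$ occupies $T[\overline{v'}]$ with $|v'|>|v|$ if $g'=g$, and a piece of $T[w'_g]$ if $g'>g$. Either way, its segment lies inside $T[v]$ in case (i) and inside $T[\bar v]$ in case (ii). This proves (ii).

To finish (i), note that if $g'>g$ the two intervals share no other track. If $g'=g$, the same argument applies on every $T_{g,e}$ with $e\ge g$. On $T_{e,g}$ with $e<g$, the two intervals use different unit pieces. ∎

**Theorem 4.2** *Let $q=\lfloor t/2\rfloor$ for inputs in arbitrary order, and $q=\lfloor(t-1)/2\rfloor$ for sorted inputs. If $q\ge1$, every randomized preemptive algorithm for $t$-split intervals has ratio at least $qL/2$. In particular, the ratio is at least $\frac1{24}t\log2R$ for $t\ge2$ in arbitrary order, and for $t\ge3$ on sorted inputs.*

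**Proof:** We first allow arbitrary order. Let $K=qL$ and $m\ge2$. For each $x\in\{0,1\}^m$, place a copy $H_x$ of the family of Lemma 4.1 on its own stretch of the line.

For $1\le j\le m$, let $M_j$ be the set of pairs $\{x,y\}$ that agree in coordinate $j$ and differ in every other coordinate. Each $M_j$ is a perfect matching of $\{0,1\}^m$.

Draw $j_1,\dots,j_K$ independently and uniformly from $\{1,\dots,m\}$. Let $z_i(x)$ be the word $x_{j_1}\cdots x_{j_i}$, with $z_0(x)$ empty. Round $i$, for $1\le i\le K$, presents the $2q$-split interval
$$H_x\big(z_{i-1}(x)\,x_j\big)\ \cup\ H_y\big(z_{i-1}(y)\,y_j\big)$$
for every $j$ and every $\{x,y\}\in M_j$, in a fixed order. The round depends only on $j_1,\dots,j_{i-1}$. Call this interval *good* if $j=j_i$, and *bad* otherwise.

*The optimum.* A good interval of round $i$ equals $H_x(z_i(x))\cup H_y(z_i(y))$. Good intervals of one round use different copies. Good intervals of different rounds are disjoint by (i). Hence $OPT\ge K2^{m-1}$.

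*Bad intervals.* For a bad interval of round $i$ we have $x_j=y_j$ and $x_{j_i}\ne y_{j_i}$. So one of the two vectors, say $x$, satisfies $x_j\ne x_{j_i}$. The interval then contains $H_x(\overline{z_i(x)})$, and we charge it to $x$.

Two intervals charged to $x$ in the same round share this set. Two intervals charged to $x$ in rounds $i<i'$ intersect by (ii), because $z_i(x)$ is a prefix of $\overline{z_{i'}(x)}$. Thus the algorithm ends with at most $2^m$ bad intervals.

*Good intervals.* Each interval of round $i$ uses two of the $2^{m+1}$ sets $H_x(z_{i-1}(x)\,b)$, where $b\in\{0,1\}$. So at the end of the round, the algorithm holds at most $2^m$ intervals of that round. Given the input so far, $j_i$ is still uniform, and each held interval of the round is good with probability $1/m$.

The expected gain is therefore at most $2^m(1+K/m)$, and the ratio is at least $K/(2+2K/m)$. The segment lengths do not depend on $m$, so we may let $m\to\infty$.

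*Sorted inputs.* To the left of all the copies, place disjoint unit segments indexed by the pairs $(i,x)$, in lexicographic order. To an interval of round $i$ with pair $\{x,y\}$, where $x$ is lexicographically smaller than $y$, add the segment $(i,x)$. Present the intervals in the order of these first segments.

The input is now sorted, and each interval has $2q+1\le t$ segments. The good intervals remain disjoint, and the bounds on the algorithm still hold.

The last claim follows from $q\ge t/4$ and $L\ge\frac13\log2R$. ∎

## 4.2 The Pricing Algorithm

To see that Theorem 4.2 is tight, we use one pool $P$ and a price density $\pi$ on the line, initially zero. Endpoints are counted with multiplicity.

> **Pricing Algorithm (PA):**
>
> Admit an arriving interval $I$ to $P$ if and only if
>
> 1. $\int_I\pi\le t$, and
> 2. $I$ crosses fewer than $t$ endpoints of segments of members of $P$.
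>
> On admission, for each segment $S$ of $I$, replace $\pi$ by $2\pi+1/|S|$ on $S$.

**Theorem 4.3** *For $t$-split intervals in arbitrary order, PA and Lemma 2.2 give a non-preemptive algorithm with ratio at most $5t(1+\log(R+1))$.*

**Proof:** Each admission raises $\int\pi$ by at most $2t$, so at the end $\int\pi\le2t|P|$. Prices never fall, and the intervals of an optimal solution are disjoint. Hence at most $2|P|$ of them fail the first test. There are at most $2t|P|$ endpoints, so at most $2|P|$ of them fail the second test. Therefore $OPT\le5|P|$.

To bound the width, let $I$ be admitted, and let $d_k$ be the number of segments already in the pool that contain $I^k$. Put $d_k=0$ if $I$ has no $k$-th segment. If $\ell$ is the greatest segment length in the input, then $\pi\ge(2^{d_k}-1)/\ell$ on $I^k$, and $|I^k|\ge\ell/R$. The first test gives
$$\sum_{k=1}^t(2^{d_k}-1)\le tR .$$
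By convexity, $\sum_kd_k\le t\log(R+1)$.

By Observation 2.1, every other pool segment that meets $I$ has an endpoint crossed by $I$. There are fewer than $t$ such segments. So $P$ has width $t+\lfloor t\log(R+1)\rfloor$. No interval leaves $P$, and Lemma 2.2 completes the proof. ∎

# Chapter 5: Extensions

## 5.1 Unrestricted Lengths

Without preemption, the ratio on $n$ intervals is $\Omega(n)$ [6]. By this measure preemption helps for every fixed $t\ge2$.

**Theorem 5.1** *Let $t\ge2$ and $n\ge4$. On inputs of at most $n$ $t$-split intervals, whether sorted or in arbitrary order, the optimal randomized preemptive ratio lies between $\lfloor\sqrt n\rfloor/2$ and $(2t+1)\sqrt n+t+2$.*

**Proof:** The lower bound is Theorem 3.2 with $K=Y=\lfloor\sqrt n\rfloor$.

For the upper bound, let the *load* of $I$ be the number of segments of other intervals presented so far whose left endpoints lie in $I$. Put $d=\lceil\sqrt n\rceil$, and let $P$ consist of the presented intervals of load at most $d$. Loads never decrease, so $P$ is a pool. Let the pool $P'$ contain only the first interval.

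The loads of disjoint intervals sum to at most $tn$. So at most $tn/d$ members of an optimal solution end outside $P$, and
$$OPT\le|P|+(tn/d)\,|P'| .$$

Let $I$ enter $P$. If two segments meet, one contains the left endpoint of the other. At most $d$ other members of $P$ have a left endpoint in $I$. Now fix a left endpoint $p$ of a segment of $I$, and suppose that $k\ge1$ other members contain $p$. Among their segments through $p$, one that starts leftmost contains $p$ and the left endpoints of the other $k-1$. Hence $k\le d$.

So $P$ has width $(t+1)d+1$. Lemma 2.2 gives the ratio $(t+1)d+1+tn/d$, which is at most the stated bound. ∎

## 5.2 Unknown Parameters

In [15], not knowing $R$ costs an unbounded factor in the upper bound. With preemption, random restarts reduce the cost to a constant. Borodin and Karavasilis [9] use such restarts when the number of distinct lengths is unknown.

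Let the *parameter* of an input be either its ratio of segment lengths or its number of intervals. Fix $t$ and the arrival model.

**Theorem 5.2** *Let $\rho:[1,\infty)\to[1,\infty)$ be continuous, strictly increasing and unbounded. Suppose that for each $x$, some preemptive algorithm is $\rho(x)$-competitive, with $\alpha=0$, on inputs of parameter at most $x$. Then a single randomized preemptive algorithm is $4\rho(x)$-competitive on these inputs for all $x$ simultaneously.*

**Proof:** An interval belongs to *phase* $k$ if, just after its arrival, the parameter $x$ of the input so far satisfies $2^{k-1}<\rho(x)\le2^k$. At the start of each nonempty phase $k$, toss a fair coin. On heads, discard everything and run a fresh copy of the algorithm for $\rho^{-1}(2^k)$ on this phase. On tails, keep the current set and reject the whole phase.

Let $k^*$ be the last phase, and let $OPT_k$ be the optimum of phase $k$ alone. With probability at least $2^{-(k^*-k+1)}$, a nonempty phase $k$ gets heads and all later phases get tails. If $x$ is the final parameter, the expected gain is at least
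$$\sum_k2^{-(k^*-k+1)}\,\frac{OPT_k}{2^k}\ \ge\ \frac{OPT}{2^{k^*+1}}\ \ge\ \frac{OPT}{4\rho(x)} .$$
∎

This applies to Theorems 3.3, 4.3 and 5.1, with $\rho(x)$ a suitable constant multiple of $\log(16x)/\log\log(16x)$, of $t\log2x$, and of $t\sqrt x$, respectively.

# Chapter 6: Summary and Open Problems

For ordinary intervals, preemption removes the dependence of the randomized ratio on $R$. With one break and sorted arrivals, it saves a factor of order $\log\log R$. With a second break, or with one break and unsorted arrivals, it saves at most a constant factor. The two applications in [15] therefore have different optimal ratios once preemption is allowed.

**Open Problems**

- For sorted 2-split intervals, our bounds on the leading constant of $\log R/\log\log R$ are 1 and 24. What is the right constant?
- On these inputs, a deterministic preemptive algorithm has ratio $\Theta(R)$ with one server, and constant ratio with $\Theta(\log R/\log\log R)$ servers. What happens in between, starting with two servers?
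- The bounds of Theorem 5.1 differ by a factor of order $t$. What is the correct dependence on $t$?
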